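# Distributed economic dispatch via a cost predictor: Unbounded computational delays and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic dispatch; Heterogeneous time-delay; Predictive control; Convergence rate; Smart grid

## Abstract

This paper considers economic dispatch over a connected undirected graph when measurements, evaluations of incremental costs, and broadcasts are all delayed. The costs are strongly convex with Lipschitz derivatives. Measurement and broadcast delays are constant, whereas an evaluation may take any finite time. We give each generator a predictor that interpolates its returned evaluations, and prove global convergence under a gain condition in which only the broadcast delays appear. The condition is exact for equal broadcast delays and within a factor of two otherwise.

Suppose further that the incremental costs are $C^p$ with $p\ge2$, that the optimum is interior, and that the evaluation started at time $t$ returns by time $At+B$. If $A<p$, the scheme keeps the linearized exponential rate of the loop with instantaneous evaluations. If $A>p$, its error at large times $K$ is at most $\exp(-cK^{\ln p/\ln A})$, and no deterministic scheme does better in the worst case, apart from the constant $c$. A variant reaches the exact box-constrained optimum. Power balance holds at every step, but capacity limits are not enforced during transients.

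## 1. Introduction

Economic dispatch (ED) shares a power demand among generators at minimum cost. Among its distributed solutions, the Laplacian-gradient iteration is attractive because supply equals demand at every step. Its behavior without delays is well understood (Xiao & Boyd, 2006).

Earlier treatments of delay follow two routes. The first uses stale gradients and reduces the gain. Doostmohammadian (2023) gives a sufficient gain inversely proportional to one plus the largest link delay, and Doostmohammadian and Pequito (2026) give delay-dependent conditions with momentum and quantization. Both allow time-varying delays but require them to be bounded. In general optimization, a fixed delay multiplies the iteration count of gradient methods (Arjevani et al., 2020), and linearly growing delays reduce exponential guarantees to power laws (Feyzmahdavian & Johansson, 2023).

Sharp gains are known for linearized networks (Johari & Tan, 2001; Tian & Yang, 2004; Vinnicombe, 2000), for quadratic objectives (Gürbüzbalaban et al., 2026), and for single nonlinear loops in continuous time (Peet & Lall, 2007; Zhang et al., 2018). The off-axis circle criterion used in the last work has no direct discrete-time counterpart (Wang et al., 2018).

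The second route is prediction. Theorem 1 of Chen et al. (2021) establishes asymptotic convergence to a neighborhood of the optimum, with a gain independent of known constant delays. However, its control law needs the incremental cost at the predicted current output to be evaluated and delivered at once. When that cost comes from a slow procedure, such as a plant simulation, predicting the output does not suffice.

In this paper we also predict the incremental cost, using the fact that it is a function of one variable. The contributions are as follows.

- We prove global convergence for arbitrary finite evaluation delays. The admissible gain depends only on the graph, the curvature bounds and the constant broadcast delays, and it is sharp in the sense of Proposition 1.
- For $C^p$ incremental costs and an interior optimum, we locate the delay growth at which exponential convergence is lost. Below it, evaluation delays do not degrade the linearized rate. Above it, we give matching upper and lower bounds for deterministic schemes.
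- We remove the residual error caused by the barrier.

The state predictor is that of Chen et al. (2021). Interpolation and adversary arguments are classical in root finding (Brent et al., 1973; Traub, 1964). The stability proof combines the multipliers of Zames and Falb (1968) and Willems and Brockett (1968), the supporting-line idea of Vinnicombe (2000), and the homotopy of Megretski and Rantzer (1997). Its new ingredient is the explicit construction in Lemma 1.

Sections 2 and 3 introduce the notation and the model. Section 4 presents the scheme and its convergence, Section 5 its rate, and Section 6 the exact variant. Section 7 concludes.

## 2. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the $\ell_2$ norm of a sequence on $\mathbb Z$. The imaginary unit is $\mathrm j$, and $\tilde x(\omega)=\sum_Kx(K)e^{-\mathrm jK\omega}$. The *slopes* of a function are its difference quotients. The letter $c$ denotes positive constants that do not depend on time and may change between occurrences.

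The $N\ge2$ generators communicate over a graph with Laplacian $\mathcal L=[l_{ik}]$.

**Assumption 1.** The communication graph is undirected and connected.

The eigenvalues of $\mathcal L$ are then $0<\lambda_2\le\dots\le\lambda_N$, and $\mathcal L\le2\,\mathrm{diag}\{l_{ii}\}$.

## 3. Problem formulation

Let $C_i(P_i)=\alpha_iP_i^2+\beta_iP_i+\gamma_i$ with $\alpha_i>0$. The ED problem is
$$\min\sum_iC_i(P_i)\quad\text{s.t.}\quad\sum_iP_i=P_d,\quad P_{i,\min}\le P_i\le P_{i,\max},\tag{1}$$
with solution $P^*$. Chen et al. (2021) use the barrier costs
$$f_i(P_i)=C_i(P_i)-\theta^{-1}\big(\ln(P_i-P_{i,\min})+\ln(P_{i,\max}-P_i)\big)\tag{2}$$
on slightly tightened capacity intervals. We allow general differentiable $f_i$.

**Assumption 2.** Generator $i$ knows a nondegenerate compact interval $I_i$ and constants $0<\mu_i\le M_i$ such that the slopes of $f_i'$ on $I_i$ lie in $[\mu_i,M_i]$. The demand $P_d$ is interior to $I_1+\dots+I_N$, and $\sum_iP_i(0)=P_d$.

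Let $\Pi_i$ be the projection onto $I_i$. We extend $f_i$ from $I_i$ to $\mathbb R$ by
$$f_i'(v)=f_i'(\Pi_iv)+\mu_i(v-\Pi_iv).$$
Let $P^\star$ minimize $f=\sum_if_i$ subject to $\sum_iP_i=P_d$. For the costs (2), this is the barrier minimizer whenever the latter lies in $\prod_iI_i$.

Generator $i$ is subject to three delays.

1. *Measurement.* It reads $P_i(K)$ at time $K+\tau_i$, where $\tau_i\ge1$ is a known constant.
2. *Evaluation.* At each time $t$ it starts one evaluation of $f_i'$, at a probe $Q_i(t)\in I_i$ of its choice. The exact value returns at a finite time $T_i(t)\ge t$. These times are unknown in advance, and evaluations may overlap or return out of order.
3. *Broadcast.* Its message $F_i(K)$ takes effect, at its neighbors and at itself, at time $K+h_i$, where $h_i\ge0$ is a constant integer.

The outputs obey
$$P_i(K+1)=P_i(K)+U_i(K),\qquad U_i(K)=-\zeta\sum_kl_{ik}F_k(K-h_k),\tag{3}$$
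with gain $\zeta>0$. Since $\mathbf 1^T\mathcal L=0$, power balance always holds. We put $H=\max_ih_i$, $\mu=\min_i\mu_i$ and $\overline M=\max_iM_i$.

## 4. The predictive control scheme

The output predictor of Chen et al. (2021) can be written as
$$o_i(t+1)=o_i(t)+k_f\big(P_i(t)-o_i(t)\big)+U_i(t),\qquad \hat P_i(K)=o_i(K-\tau_i+1)+\sum_{t=K-\tau_i+1}^{K-1}U_i(t).$$
Comparison with (3) gives, for $K\ge\tau_i$,
$$P_i(K)-\hat P_i(K)=(1-k_f)^{K-\tau_i+1}\big(P_i(0)-o_i(0)\big).\tag{4}$$

**Algorithm 1** (Cost predictor of order $p\ge1$). At time $K$, generator $i$ proceeds as follows.

1. Set $q=\Pi_i\hat P_i(K)$ and probe $Q_i(K)=q$. If $q$ was probed before, probe instead a new point of $I_i$ within $1/K!$ of $q$.
2. Among the returned probes, select the $p$ nearest to $q$, or all of them if there are fewer. Call the nearest one $q_1$.
3. Evaluate at $q$ the polynomial interpolating $f_i'$ at these probes. Clip the result to the interval $f_i'(q_1)\pm M_i|q-q_1|$, and call it $G_i(K)$.
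4. Broadcast $F_i(K)=G_i(K)+\mu_i(\hat P_i(K)-q)$.

Quantities that are undefined during start-up are arbitrary. If $T_i(t)=t$, $h_i=0$ and the predictions stay in $I_i$, this is the scheme of Chen et al. (2021).

Let $x=P-P^\star$ and $\phi_i(v)=f_i'(P_i^\star+v)-f_i'(P_i^\star)$. As $\mathcal L\nabla f(P^\star)=0$, the closed loop is
$$x(K+1)=x(K)-\zeta\mathcal L\big(y(K)+e(K)\big),\qquad y_i(K)=\phi_i\big(x_i(K-h_i)\big),\tag{5}$$
where $e_i(K+h_i)=F_i(K)-f_i'(P_i(K))$. Its state $X(K)=(x(K),\dots,x(K-H))$ belongs to $\mathcal X=(\mathbf 1^\perp)^{H+1}$. Define
$$\Gamma_i=\frac{M_i}{2\sin\frac{\pi}{4h_i+2}},\qquad \Gamma=\mathrm{diag}\{\Gamma_i\},\qquad\kappa=\zeta\lambda_{\max}\big(\Gamma^{1/2}\mathcal L\Gamma^{1/2}\big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, $0<k_f<2$ and $\kappa<1$. For all measurement delays, all finite return times and all start-up values, Algorithm 1 gives $P(K)\to P^\star$. For the costs (2), if the barrier minimizer lies in $\prod_iI_i$, then*
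$$\lim_{K\to\infty}\|P(K)-P^*\|\le\sqrt{N/(2\theta\min\nolimits_i\alpha_i)}.\tag{6}$$

The proof uses two lemmas. The first provides an inequality whose frequency weight is the same for every delay. That weight is
$$R(\omega)=1+\mathrm j\frac\omega\pi\cot\frac\omega2\quad(0<\omega\le\pi),\qquad R(-\omega)=\overline{R(\omega)}.$$

**Lemma 1.** *Let $h\ge0$ be an integer, and let $\phi$ have slopes in $[0,M]$ with $\phi(0)=0$. For a real sequence $x\in\ell_2$, put $u(K)=x(K+1)-x(K)$ and $y(K)=\phi(x(K-h))$. Then*
$$\frac1{2\pi}\int_{-\pi}^\pi\mathrm{Re}\big(R\,\overline{\tilde u}\,\tilde y\big)\,d\omega+\frac{M\|u\|^2}{2\sin\frac\pi{4h+2}}\ge0.\tag{7}$$

**Proof.** By scaling, take $M=1$. Let $a_0=\pi/(4h+2)$ and $d=1-2/\pi$. For $0<\omega\le\pi$, set
$$a=\frac\omega2,\quad s=\frac a{a_0},\quad\sigma=\frac{\pi s}2,\quad w=\frac{\sin a}{\sin a_0},\quad m=\frac2\pi a\cot a\in\Big[0,\frac2\pi\Big],$$
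so that $R=1+\mathrm jm$. Define
$$\eta=\frac{d\,a_0\,e^{-\pi s}\sin\pi s}{\pi\sin a}\ \ (s\le1),\qquad\eta=0\ \ (s>1),\qquad Y=1-\eta+\mathrm j(m+\eta).$$
Let $Z=wY$, extended by conjugate symmetry. It is continuous on the circle, with $Z(0)=0$.

*Step 1: Fourier coefficients.* Let $z_n=\frac1\pi\mathrm{Re}\int_0^\pi Ze^{\mathrm jn\omega}d\omega$. We show that $z_n\le0$ for $n\ne0$. We have
$$Z\sin a_0=\sin\frac\omega2+\mathrm j\frac\omega\pi\cos\frac\omega2-(1-\mathrm j)\eta\sin a.$$
Integration, with $t=2na_0$, gives $2\pi z_n\sin a_0=-b_n+b_n'$, where
$$b_n=\frac1{n^2-\frac14}\Big(1-\frac{2n(-1)^n}{\pi(n^2-\frac14)}\Big),\qquad b_n'=-\frac{d\,t^2}{n^2}\,\mathrm{Re}\,\frac{(1-\mathrm j)(1+e^{-\pi+\mathrm jt})}{(\pi-\mathrm jt)^2+\pi^2}.$$
The last denominator has modulus $\sqrt{t^4+4\pi^4}$, and $\sqrt2\,d(1+e^{-\pi})<0.54$. Hence $|b_n'|\le0.54\,n^{-2}\min\{1,t^2/(2\pi^2)\}$.

For $|n|\ge2$ we have $b_n>0.66\,n^{-2}$, which suffices. For $|n|=1$ we have $b_n>0.2$. If $h\ge1$, then $|t|\le\pi/3$ and $|b'_{\pm1}|\le0.03$. If $h=0$, then $b_1'<0$ and $b'_{-1}=d(1-e^{-\pi})/5<0.08$.

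The $z_n$ are absolutely summable and $Z(0)=0$, so
$$Z(\omega)=\sum_{n\ne0}|z_n|\,(1-e^{-\mathrm jn\omega}).\tag{8}$$

*Step 2: a frequency inequality.* We claim that
$$|Y-(m+\mathrm j)e^{\mathrm j\sigma}|^2\le4w(1-\eta).\tag{9}$$
The derivative of $T\mapsto1/\sin(1/T)$ at $T=1/a$ is $a^2\cos a/\sin^2a$. This decreases in $a\in(0,\pi/2]$, because $2/a\le(1+\cos^2a)/(\sin a\cos a)$. The function is therefore convex for $T\ge2/\pi$. Its tangent at $1/a$, evaluated at $1/a_0$, gives
$$w\ge1+m\delta,\qquad\delta=\sigma-\pi/2.$$
In particular, $w\ge s$ for $s\le1$. For such $s$ we also have $1\le a/\sin a\le\sigma/\sin\sigma$. Together with $e^{-v}\sin v\ge v-v^2$ for $v\ge0$, this yields
$$d(1-\pi s)\le\eta\le\frac{d\,e^{-\pi s}\sin\pi s}{2\sin\sigma}\le d\,e^{-\pi s}.\tag{10}$$
Replacing $w$ by $1+m\delta$ and expanding shows that (9) follows from
$$\eta^2+\eta\big[(1+m)(1-\cos\delta)+(1-m)\sin\delta+2m\delta\big]\le(1-m^2)(1-\cos\delta)+2m(\delta-\sin\delta).\tag{11}$$

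*Case $s\ge1$.* Here $\eta=0$ and $\delta\ge0$, so (11) holds.

*Case $1/5\le s<1$.* Put $v=-\delta\in(0,2\pi/5]$. The right side of (11) is at least
$$(1-4/\pi^2)(1-\cos v)-(4/\pi)(v-\sin v).$$
This function vanishes at $0$, first increases and then decreases, and exceeds $0.02$ at $2\pi/5$. It is thus nonnegative. The negative of the bracket in (11) equals
$$\sin v+\cos v-1+m(2v-\sin v-1+\cos v)\ge\frac{\sin2v}{1+\sin v+\cos v}\ge0.41\sin\pi s.$$
By (10), $0\le\eta\le0.32\sin\pi s$. The left side of (11) is therefore nonpositive.

*Case $s<1/5$.* We verify (9) directly. We have $0\le2/\pi-m\le a^2/\pi\le\pi s/20$ and $0\le d-\eta\le(\pi-2)s$. Hence $0\le1-m-\eta\le1.3s$. Since $Y-(m+\mathrm j)=(1-\mathrm j)(1-m-\eta)$, the left side of (9) is at most
$$\big(1.3\sqrt2+\sqrt{1+\pi^2/4}\,\big)^2s^2\le14s^2.$$
The right side is at least $4s(1-de^{-\pi s})$. The inequality $14s\le4(1-de^{-\pi s})$ holds at $s=0$ and $s=1/5$, and between them by concavity. This proves (9).

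*Step 3: conclusion.* Let $v(K)=x(K-h)$, $\psi=\mathrm{id}-\phi$ and $\Phi(v)=\int_0^v\phi\,d\psi$. Both $\phi$ and $\psi$ are nondecreasing, so
$$\Phi(v)-\Phi(v')\le\phi(v)\big(\psi(v)-\psi(v')\big),\qquad0\le\Phi(v)\le v^2/2.$$
Take $v=v(K)$ and $v'=v(K-n)$, and sum over $K$. The left side sums to zero. By (8) and Parseval's identity,
$$\int_{-\pi}^\pi\mathrm{Re}\big(Z\,\overline{\tilde y}\,(\tilde v-\tilde y)\big)\,d\omega\ge0.$$
For $\omega>0$ we have $\tilde u=2\sin a_0\,W\tilde v$ with $W=\mathrm jwe^{\mathrm j\sigma}$, and (9) reads $|\overline RW-Z|^2\le4w^2\,\mathrm{Re}\,Z$. Consequently,
$$\mathrm{Re}\big(R\,\overline{W\tilde v}\,\tilde y\big)+w^2|\tilde v|^2-\mathrm{Re}\big(Z\overline{\tilde y}(\tilde v-\tilde y)\big)=|\tilde y|^2\mathrm{Re}\,Z+\mathrm{Re}\big((\overline RW-Z)\overline{\tilde y}\tilde v\big)+w^2|\tilde v|^2\ge0.$$
Integrating, using conjugate symmetry, and multiplying by $2\sin a_0$ gives (7). □

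**Lemma 2.** *Let Assumption 1 hold and $\kappa<1$. There are $C>0$ and $\rho\in(0,1)$ such that, for all $\phi_i$ with $\phi_i(0)=0$ and slopes in $[\mu_i,M_i]$, every solution of (5) in $\mathcal X$ satisfies*
$$\|X(K)\|\le C\rho^{K-K_0}\|X(K_0)\|+C\sum_{t=K_0}^{K-1}\rho^{K-1-t}\|e(t)\|,\qquad K\ge K_0.\tag{12}$$

**Proof.** For $\vartheta\in[0,1]$, let loop $\vartheta$ be (5) with
$$y_i(K)=(1-\vartheta)\mu x_i(K)+\vartheta\phi_i(x_i(K-h_i)).$$

First, suppose that $x,e\in\ell_2$ solve loop $\vartheta$ on $\mathbb Z$ with $x(K)\perp\mathbf 1$. Put $r=y+e$, $u=-\zeta\mathcal Lr$ and $\mathcal E=\zeta\sum_Kr^T\mathcal Lr$. Then
$$\sum_Ku^T\Gamma u\le\kappa\mathcal E,\qquad\|u\|^2\le\zeta\lambda_N\mathcal E.$$
Inequality (7) is affine in $y$, and $M_i/2\le\Gamma_i$. It therefore holds for each pair $(u_i,y_i)$ with coefficient $\Gamma_i$. Sum it over $i$. Since $\tilde u^*\tilde r=-\zeta\tilde r^*\mathcal L\tilde r$ is real, $\mathrm{Re}\,R=1$ and $|R|\le2$, we obtain $(1-\kappa)\mathcal E\le2\|u\|\|e\|$. Thus
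$$\|u\|\le2\zeta\lambda_N\|e\|/(1-\kappa).$$
Let $y'$ be $y$ with the delays removed, so that $\|y'-y\|\le\overline MH\|u\|$. From $\mu\|x\|^2\le\langle x,y'\rangle$ and $|\langle x,r\rangle|\le\|x\|\|u\|/(\zeta\lambda_2)$ we get
$$\mu\|x\|\le\|e\|+\big(\overline MH+(\zeta\lambda_2)^{-1}\big)\|u\|.$$
Hence $\|x\|\le g\|e\|$, with $g$ independent of $\vartheta$ and of the $\phi_i$.

Next, call a loop stable if, started from rest, it maps $\ell_2$ inputs to $\ell_2$ solutions. Loop $0$ is stable because $\zeta\mu\lambda_N\le2\kappa<2$. By causality, a stable loop satisfies $\|x\|_T\le g\|e\|_T$ for norms truncated at any time $T$. Loop $\vartheta'$ is loop $\vartheta$ with an extra input of truncated norm at most $2\overline M|\vartheta'-\vartheta|\,\|x\|_T$. Stability therefore passes from $\vartheta$ to $\vartheta'$ whenever $2\overline Mg|\vartheta'-\vartheta|<1$. Finitely many such steps show that loop $1$ is stable.

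Finally, take a solution of (5) that is unforced from time $K_0$, and set it to zero before $K_0-H$. Since $\mathcal L$ is invertible on $\mathbf 1^\perp$, this sequence is produced from rest by an input supported on $[K_0-H-1,K_0-1]$, of norm at most $c\|X(K_0)\|$. Therefore
$$S(K_0):=\sum_{K\ge K_0}\|X(K)\|^2\le C_1\|X(K_0)\|^2,$$
and $S(K_0+1)\le(1-1/C_1)S(K_0)$. So unforced solutions at least halve in norm over a fixed number $T$ of steps. The right side of (5) is uniformly Lipschitz, so forced solutions satisfy
$$\|X(K+T)\|\le\tfrac12\|X(K)\|+c\sum_{t=K}^{K+T-1}\|e(t)\|.$$
Iteration gives (12). □

**Proof of Theorem 1.** The clipping interval contains $f_i'(q)$. Thus
$$|e_i(K+h_i)|\le|G_i(K)-f_i'(q)|+M_i|\hat P_i(K)-P_i(K)|,\qquad|G_i(K)-f_i'(q)|\le2M_i|q-q_1|.\tag{13}$$
Fix $\varepsilon>0$. The probes of generator $i$ form a bounded set, so finitely many of them form an $\varepsilon$-net of that set. These have all returned by some finite time, after which $|q-q_1|\le\varepsilon+1/K!$. By (4) and (13), $e(K)\to0$. Lemma 2 gives $P(K)\to P^\star$.

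For the costs (2), the optimality conditions at $P^*$ and $P^\star$ give
$$2\min_i\alpha_i\,\|P^\star-P^*\|^2\le\sum_iC_i'(P_i^\star)(P_i^\star-P_i^*)=\frac1\theta\sum_i\Big(\frac{P_i^\star-P_i^*}{P_i^\star-P_{i,\min}}+\frac{P_i^*-P_i^\star}{P_{i,\max}-P_i^\star}\Big).$$
In each summand one fraction is nonpositive and the other is at most one. This proves (6). □

**Proposition 1.** *Let Assumption 1 hold. Suppose that (a) all $h_i$ are equal and $\kappa\ge1$, or (b) $\zeta l_{ii}\Gamma_i>1$ for some $i$, which holds whenever $\kappa>2$. Then there are quadratic costs with curvatures $c_i\in(0,M_i]$, and initial data, for which Algorithm 1 does not converge, even with instantaneous evaluations.*

**Proof.** Take exact predictions and quadratics whose optimum is interior to $\prod_iI_i$. Near that optimum, (5) is linear. Every root $z\notin\{0,1\}$ of
$$\det\big((z-1)I+\zeta\mathcal L\,\mathrm{diag}\{c_kz^{-h_k}\}\big)=0$$
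is an eigenvalue on $\mathcal X$. Levin and May (1976) showed that, for $\lambda>0$, all roots of $z^{h+1}-z^h+\lambda$ lie in the open unit disc if and only if $\lambda<2\sin\frac\pi{4h+2}$.

In case (a), take $c_k=M_k$. The determinant has the factor $z-1+\lambda z^{-h}$ with $\lambda=2\kappa\sin\frac\pi{4h+2}$, so the spectral radius is at least one.

In case (b), first take $c_k=0$ for $k\ne i$. The determinant is $(z-1)^{N-1}(z-1+\zeta l_{ii}c_iz^{-h_i})$. Its last factor has roots on the unit circle for only finitely many $c_i$. Some $c_i\le M_i$ therefore gives a root outside the circle, and this root persists for small $c_k>0$. The remark on $\kappa>2$ follows from $\mathcal L\le2\,\mathrm{diag}\{l_{ii}\}$.

Now scale all curvatures by a common factor in $(0,1]$. By Lemma 2 and continuity, some factor gives spectral radius exactly one. A corresponding mode of small amplitude stays in the linear region and does not converge. □

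**Remark 1.** For $h_i=0$, Theorem 1 admits every $\zeta<2/(\overline M\lambda_N)$, as in the delay-free theory. Chen et al. (2021) state the bound $4\lambda_2/((\overline M+1)\lambda_N^2)$. Their proof supports $2\overline M+1$ in place of $\overline M+1$, and the printed value exceeds the exact threshold on a complete graph with all $M_i=\overline M>1$. Our range is larger than the supported one by a factor exceeding $\lambda_N/\lambda_2$. The bound (6) is at most half of theirs.

## 5. Convergence rate

Suppose that $P^\star$ is interior to $\prod_iI_i$ and that each $f_i'$ is differentiable there. Let $\rho_0$ be the larger of $|1-k_f|$ and the spectral radius on $\mathcal X$ of the linearization of (5). This is the linearized rate with instantaneous evaluations. Under the conditions of Theorem 1, Lemma 2 gives $\rho_0<1$.

**Theorem 2.** *Let the conditions of Theorem 1 hold, with $P^\star$ interior to $\prod_iI_i$. Let $f_i'\in C^p(I_i)$, where $p\ge2$ is the order of the predictor. Suppose that $T_i(t)\le At+B$ for all $i$ and $t$, with $A\ge1$ and $B\ge0$.*

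*(i) If $A<p$, then $\limsup_{K\to\infty}\|P(K)-P^\star\|^{1/K}\le\rho_0$.*

*(ii) If $A>p$, then $\|P(K)-P^\star\|\le\exp(-cK^{\ln p/\ln A})$ for some $c>0$ and all large $K$.*

**Proof.** Fix $\rho_0<r<\rho<1$. Choose a norm $|\cdot|$ on $\mathcal X$ in which the linearization has norm less than $\rho$. Since $X(K)\to0$, for large $K$ we have
$$|X(K+1)|\le\rho|X(K)|+c\|e(K)\|.$$
Let $V(K)=|X(K)|+C_2r^K$ and $E(t)=\sup_{K\ge t}V(K)$. Then $E$ decreases to zero. By (4), a large $C_2$ absorbs the state-prediction term of (13) in the recursion for $V$.

For large $t$, all probes and projected predictions of generator $i$ from time $t$ onward lie within $cE(t)$ of $P_i^\star$. Put $B'=Ap+B+H$. If $K\ge At+B'$, the $p$ distinct probes started at times $t,\dots,t+p-1$ have returned by time $K-h_i$. The $p$ probes selected at that time are therefore within $cE(t)$ of $q$.

The Lagrange remainder bounds the interpolation error by $cE(t)^p$, and clipping cannot increase it. Hence
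$$V(K+1)\le\rho V(K)+cE(t)^p,\qquad K\ge At+B'.\tag{14}$$
Iterating, we find $C_3$ such that, for large $t$ and all $k\ge0$,
$$E(\lceil At+B'\rceil+k)\le\rho^kE(t)+C_3E(t)^p.$$

Choose $\varepsilon\in(0,1]$ with $C_3\varepsilon^{p-1}\le\frac12$, and a large $t_0$ with $E(t_0)\le\varepsilon\exp(-1)$. Let $k_n$ be the least integer with $\rho^{k_n}\le\frac12\exp(-p^{n+1})$, and set $t_{n+1}=\lceil At_n+B'\rceil+k_n$. Induction gives
$$E(t_n)\le\varepsilon\exp(-p^n).$$
Also $t_{n+1}\le At_n+cp^n$, so $t_n\le c\max\{A,p\}^n$ when $A\ne p$. By the monotonicity of $E$, for large $K$,
$$E(K)\le\exp\big(-cK^{\ln p/\ln\max\{A,p\}}\big).$$
This proves (ii).

If $A<p$, it shows that $\ell=\liminf_K K^{-1}\ln(1/E(K))$ is positive. Moreover, $\ell$ is finite, because $E(K)\ge C_2r^K$. Taking $t=\lfloor(K-B')/A\rfloor$ in (14) gives
$$\ell\ge\min\{\ln(1/\rho),\ p\ell/A\}.$$
Since $p\ell/A>\ell$, we conclude that $\ell\ge\ln(1/\rho)$. Letting $\rho\downarrow\rho_0$ proves (i). □

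Bounded evaluation delays have $A=1$, so the secant predictor $p=2$ already removes their effect on the asymptotic rate. The costs (2) are infinitely differentiable, so any linear growth of the delays can be handled by taking $p>A$.

We now show that the loss in (ii) is unavoidable.

**Theorem 3.** *Let $p\ge2$, $A>p$, $\mu_1<M_1$ and $T_1(t)=\lceil At\rceil+1$. Consider any deterministic scheme, possibly centralized, that learns about $f_1$ only through its returned evaluations, one being started per step. There are costs satisfying Assumption 2, with $f_i'\in C^p(I_i)$ and an interior optimum, and a constant $c$, such that*
$$\|P(K)-P^\star\|\ge\exp(-cK^{\ln p/\ln A})\qquad\text{for all }K\ge1.$$

**Proof.** Start from quadratics with admissible curvatures $c_i$, where $\mu_1<c_1<M_1$, and with an interior optimum $P^0$. We add a small perturbation $g$ to $f_1'$. Eliminating the other generators shows that $P_1^\star$ is the zero of
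$$\Phi(v)=b(v-P_1^0)+g(v),\qquad b=c_1+\Big(\sum_{i\ge2}c_i^{-1}\Big)^{-1}.$$
Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. Fix a small $\varepsilon\in(0,\frac12]$. Put $K_0=0$ and $K_{n+1}=T_1(K_n)$.

We construct nested intervals $J_n=[v_n-r_n,v_n+r_n]$ and functions $\Phi_n$ with three properties:

- $\Phi_n(v)=b(v-v_n)$ on $J_n$;
- the interior of $J_n$ contains no probe started before $K_n$;
- all later modifications vanish outside that interior.

Begin with $v_0=P_1^0$, $\Phi_0(v)=b(v-v_0)$, and $0<r_0\le1$ such that $J_0\subset I_1$.

Before time $K_{n+1}$, only evaluations started before $K_n$ return, and their values are already fixed. The points $Q_1(t)$ and $P_1(t)$ with $t<K_{n+1}$ are therefore determined. Let $d_n=\varepsilon2^{-n}r_n^p\le r_n/2$, and split $[v_n-d_n,v_n+d_n]$ into $2K_{n+1}+1$ equal intervals. One of them has none of these points in its interior. Take it as $J_{n+1}$, and set
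$$\Phi_{n+1}(v)=\Phi_n(v)-b(v_{n+1}-v_n)\,\chi\big((v-v_n)/r_n\big).$$
This preserves the three properties.

The $n$th modification has $C^p$ norm at most $b\varepsilon2^{-n}\|\chi\|_{C^p}$. Their sum $g$ is thus $C^p$. For small $\varepsilon$, the slopes remain admissible and the optimum remains interior.

The zero $P_1^\star=\lim_n v_n$ lies in the middle half of every $J_n$. Hence
$$|P_1(K)-P_1^\star|\ge r_{n+1}/2\qquad\text{for }K<K_{n+1}.$$
Since $K_n\le cA^n$, we have $\ln(1/r_{n+1})\le p\ln(1/r_n)+c(n+1)$, and so $\ln(1/r_n)\le cp^n$. If $K_n\le K<K_{n+1}$ with $n\ge1$, then $K\ge A^{n-1}$, so $p^{n+1}\le p^2K^{\ln p/\ln A}$. The claim follows. □

## 6. Exact dispatch

The error (6) comes from the barrier. We remove it by the method of multipliers (Hestenes, 1969; Rockafellar, 1976). Take $I_i=[P_{i,\min},P_{i,\max}]$ and $f_i=C_i$ on $I_i$. Let $D_i=\mathrm{id}-\Pi_i$ and $\varrho>0$. For $t^2\le K<(t+1)^2$, generator $i$ adds $\varrho D_i(\hat P_i(K)+\nu_i^t)$ to its message, where
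$$\nu_i^0=0,\qquad\nu_i^{t+1}=D_i\big(\hat P_i((t+1)^2)+\nu_i^t\big).$$

**Theorem 4.** *Let Assumptions 1 and 2 hold and $0<k_f<2$. Suppose that $\kappa<1$ with $M_i+\varrho$ in place of $M_i$. Then the modified scheme gives $P(K)\to P^*$ for all finite return times.*

**Proof.** For fixed $\nu$, let $P[\nu]$ be the unique balanced vector with $\nabla f(P)+\varrho D(P+\nu)\in\mathrm{span}\{\mathbf 1\}$. Put $\mathcal T\nu=D(P[\nu]+\nu)$. This vector is normal to the box at $P[\nu]+\nu-\mathcal T\nu$. Monotonicity of the normal cone and strong convexity give
$$\big\langle\mathcal T\nu-\mathcal T\nu',(\nu-\mathcal T\nu)-(\nu'-\mathcal T\nu')\big\rangle\ge-\big\langle\mathcal T\nu-\mathcal T\nu',P[\nu]-P[\nu']\big\rangle\ge\frac\mu\varrho\|P[\nu]-P[\nu']\|^2.$$
Therefore
$$\|\mathcal T\nu-\mathcal T\nu'\|^2+\|(\nu-\mathcal T\nu)-(\nu'-\mathcal T\nu')\|^2+\frac{2\mu}\varrho\|P[\nu]-P[\nu']\|^2\le\|\nu-\nu'\|^2.\tag{15}$$

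Let $\mathcal S$ consist of the normals $\nu^*$ to the box at $P^*$ with $\nabla f(P^*)+\varrho\nu^*\in\mathrm{span}\{\mathbf 1\}$. This set is closed and convex, and nonempty by the KKT conditions. It is bounded, because some generator is below its upper limit and some generator is above its lower limit. On $\mathcal S$ we have $P[\nu^*]=P^*$ and $\mathcal T\nu^*=\nu^*$.

Put $a(\nu)=\mathrm{dist}(\nu,\mathcal S)$. By (15), $a(\mathcal T\nu)<a(\nu)$ outside $\mathcal S$. For each $r>0$ there is then $c_r>0$ with
$$a(\mathcal T\nu)\le\max\{a(\nu),r\}-c_r.\tag{16}$$
For $a(\nu)\le r$ this follows by compactness. Otherwise, compare $\nu$ with the nearest point of $\{a\le r\}$ and use that $\mathcal T$ is nonexpansive.

In epoch $t$, center the state $X$ at $P[\nu^t]$. Let $\Delta_t=\|\nu^t-\nu^{t-1}\|$, and let $\varepsilon_t$ be the value of $\|X\|+\|\hat P-P\|$ at time $(t+1)^2$. The prediction errors tend to zero along any trajectory, as in Theorem 1. For large $t$, the old multiplier adds an input of size at most $\varrho\Delta_t$ during the first $H$ steps. Lemma 2 and (15) thus give, throughout the epoch,
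$$\|X(K)\|\le c\rho^{K-t^2}(\varepsilon_{t-1}+\Delta_t)+o(1).\tag{17}$$
Also $\|\nu^{t+1}-\mathcal T\nu^t\|\le\varepsilon_t$. By (15), $b_t=a(\nu^{t-1})+\varepsilon_{t-1}$ bounds both $a(\nu^t)$ and $\Delta_t$. Hence
$$\varepsilon_t\le c\rho^{2t}b_t+o(1),\qquad b_{t+1}\le(1+c\rho^{2t})b_t+o(1).$$
It follows that $b_t=O(t)$, and then that $\varepsilon_t\to0$. Now (16) gives $\limsup_ta(\nu^t)\le r$ for every $r>0$, so $b_t\to0$. By (15), $P[\nu^t]\to P^*$, and (17) completes the proof. □

## 7. Conclusion

Predicting the incremental cost makes the admissible gain independent of evaluation delays, even unbounded ones. For $C^p$ incremental costs and an interior optimum, the linearized rate survives when return times grow with slope $A<p$. When $A>p$, no deterministic scheme can guarantee exponential convergence.

The rate results are asymptotic and assume exact evaluations. The boundary case $A=p$, time-varying broadcast delays, transient capacity limits and privacy are not treated here.
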